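# RESIDUAL DEGREES OF FREEDOM FOR CONSTRAINED REGRESSION SPLINES WITH NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* When a constrained partial linear model is fit by cone projection, the residual sum of squares is treated as a scaled chi-square variable, with degrees of freedom depending on the number of edges in the fit. This practice rests on an inequality between expectations. For independent normal errors with a common variance, we prove a counterpart that holds in distribution. Charge one degree of freedom for each unconstrained parameter and two for each edge used. Then the usual upper confidence limit for the variance has at least its nominal coverage, at every level and sample size, and for every mean vector. The charge for the edges can be capped at their total number, rounded up to an even integer, provided this leaves at least two residual degrees of freedom. With the cap in force, the variance estimate is never biased downward. The same rule gives conservative t and F tests for the linear term in balanced designs. The bound holds for projection onto any polyhedron, and the factor two cannot be reduced for spline models with arbitrary covariates.

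*Key words and phrases:* Cone projection, confidence interval, degrees of freedom, likelihood ratio order, shape constraints, variance estimation.

## 1. Introduction

Suppose that

$$y_i=f(t_i)+\boldsymbol x_i^\top\boldsymbol\beta+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$

where the design is fixed or conditioned on, and the errors are independent $N(0,\sigma^2)$. Meyer (2018) estimated $\boldsymbol\beta$ together with a monotone or convex regression spline for $f$ by projecting $\boldsymbol y$ onto a convex cone. This cone is the sum of a cone with $m$ edges and a linear space of dimension $v$, which carries the covariates and the unconstrained part of the spline. The fit uses a random number $D$ of the edges. We ask how many degrees of freedom should be attached to its residual sum of squares, $SSR$.

When the mean lies in the cone, the results of Meyer and Woodroofe (2000), applied after the linear space is removed, give

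$$n-v-2\mathrm E(D)\le \frac{\mathrm E(SSR)}{\sigma^2}\le n-v-\mathrm E(D). \tag{1.2}$$

Their tool was the identity of Stein (1981). Degrees of freedom for other projections were obtained in the same way by Tibshirani and Taylor (2012) and Chen, Lin and Sen (2020). On the strength of (1.2), Meyer (2018) took $\hat\sigma^2=SSR/(n-edf)$, with effective degrees of freedom $edf$ built from $c(D+v)$ for some $c$ between one and two. Test statistics were then referred to t and F distributions with $n-edf$ degrees of freedom.

An inequality between expectations does not justify the use of these distributions. Any rule with $edf\ge m+v$, such as the default in that paper, is on the safe side for $\sigma^2$, because $SSR$ is at least as large as for the unconstrained spline. But such a rule gives no credit for the constraints, and it leaves few degrees of freedom, or none, when there are many knots.

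In distribution, the upper bound in (1.2) is well understood. If the mean is in the linear space, then $SSR/\sigma^2$ given $D$ is exactly $\chi^2_{n-v-D}$; see Raubertas, Lee and Nordheim (1986). For any mean in the cone, the upper quantiles of this distribution are conservative. This was shown by Al Mohamad et al. (2020) and Cox and Shi (2023), in work on tests of inequality constraints. That result yields a lower confidence limit for $\sigma^2$. An upper limit, and protection against standard errors that are too small, require control of the other tail.

Normal approximations for related statistics were given by Goldstein, Nourdin and Peccati (2017) and Han, Sen and Shen (2022). Bellec and Zhang (2021) studied the fluctuations of Stein's risk estimate, and Bellec (2021) used $D$ to construct confidence balls for the mean when $\sigma$ is known. We know of no chi-square counterpart to the lower bound in (1.2).

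We show that there is one. For every mean vector, inside the cone or not, and every $\alpha\in(0,1)$,

$$\mathrm P\left\{SSR<\sigma^2\chi^2_{n-edf}(\alpha)\right\}\le\alpha,\qquad edf=v+\min(2D,\bar m). \tag{1.3}$$

Here $\chi^2_\nu(\alpha)$ is the $\alpha$ quantile of $\chi^2_\nu$, taken to be zero if $\nu\le0$. The cap $\bar m$ is the smallest even integer that is at least $m$, provided this integer is at most $n-v-2$; otherwise $\bar m=\infty$.

In the next section, we derive inequalities that link faces of adjacent dimensions. In Section 3 these are used to prove a likelihood ratio ordering for $SSR$. In Section 4 we deduce (1.3) and a two-sided interval for $\sigma^2$ under a correctly specified model, and we show that no factor smaller than two is valid for all covariate designs. Section 5 gives conservative t and F tests for the linear term, for arbitrary $f$ in balanced designs, and with a modified statistic for spline $f$ in general designs.

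## 2. Faces of Adjacent Dimensions

Let the $m$ columns of $\boldsymbol Z$ be the constrained I-spline or C-spline basis vectors. Let the $d_0$ columns of $\boldsymbol W_0$ be the unconstrained ones, which include the constant vector, and let $\boldsymbol W$ be the $n\times p$ matrix of covariates. All of these columns are taken to be linearly independent. The fit is the projection of $\boldsymbol y$ onto

$$\mathcal C=\{\boldsymbol Z\boldsymbol a+\boldsymbol W_0\boldsymbol\beta_0+\boldsymbol W\boldsymbol\beta:\ \boldsymbol a\ge\boldsymbol 0\}.$$

Write $\mathcal V$ for the span of $\boldsymbol W_0$ and $\boldsymbol W$, so that $v=d_0+p$. By Theorem 1 of Meyer (2018), $\mathcal C=\mathcal V+\Omega$, where $\Omega\subset\mathcal V^\perp$ is the cone generated by the columns of $\boldsymbol\Delta=(\boldsymbol I-\boldsymbol P_{\mathcal V})\boldsymbol Z$. Our bounds use only the following features of this model.

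(A1) $\boldsymbol y\sim N(\boldsymbol\mu,\sigma^2\boldsymbol I)$, where $\boldsymbol\mu\in\mathbb R^n$ and $\sigma>0$ are arbitrary.

(A2) $\mathcal C=\mathcal V+\Omega$ does not depend on $\boldsymbol y$. Here $\mathcal V$ is a linear space of dimension $v<n$, and $\Omega\subset\mathcal V^\perp$ is a closed convex polyhedron of dimension $m\ge1$.

Then $SSR$ is the squared distance from $\boldsymbol y$ to $\mathcal C$, and $D$ is the dimension of the smallest face of $\Omega$ containing the projection of $\boldsymbol y$ onto $\Omega$. For the spline cone, $D$ is the number of positive elements of $\hat{\boldsymbol a}$. We write $N=n-v$, and take $\sigma=1$ in the proofs.

Let $\mathcal G$ be the set of non-negative, continuously differentiable functions $g$ on $[0,\infty)$ such that $g$ and $g'$ are bounded. For real $\nu$, define

$$\mathcal A_\nu g(x)=(\nu-x)g(x)+2xg'(x).$$

This is the Stein operator of the chi-square distribution (Diaconis and Zabell (1991)). If $\nu>0$ and $\gamma_\nu$ is the $\chi^2_\nu$ density, then $\gamma_\nu\mathcal A_\nu g=(2x\gamma_\nu g)'$, and hence $\mathrm E\,\mathcal A_\nu g(\chi^2_\nu)=0$.

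**Lemma 1.** *Let $\Omega$ be a non-empty closed convex polyhedron in $\mathbb R^\ell$, and let $\boldsymbol y=\boldsymbol\mu+\boldsymbol\varepsilon$ with $\boldsymbol\varepsilon$ standard normal in $\mathbb R^\ell$. Let $\hat{\boldsymbol\theta}$ be the projection of $\boldsymbol y$ onto $\Omega$, and put*

$$\boldsymbol u=\hat{\boldsymbol\theta}-\boldsymbol\mu,\quad \boldsymbol r=\boldsymbol y-\hat{\boldsymbol\theta},\quad S=\|\boldsymbol r\|^2,\quad M=\boldsymbol u^\top\boldsymbol r,\quad I_d=1\{D=d\}.$$

*For every $g\in\mathcal G$ and every integer $d\ge0$,*

$$\mathrm E[I_d\,\mathcal A_{\ell-d}g(S)]=\mathrm E[I_dMg(S)], \tag{2.1}$$

$$\mathrm E[I_dM\{g(S)-2g'(S)\}]\le(d+1)\,\mathrm E[I_{d+1}g(S)], \tag{2.2}$$

$$(\ell-d-1)\,\mathrm E[I_dMg(S)]\le(d+1)\,\mathrm E[I_{d+1}Sg(S)]. \tag{2.3}$$

*Proof:* For a non-empty face $F$ of dimension $d$, let $\boldsymbol P_F$ project onto the linear space parallel to $F$, and let $\boldsymbol Q_F=\boldsymbol I-\boldsymbol P_F$. The normal cone $\mathcal N_F$ is a polyhedral cone of full dimension in the range of $\boldsymbol Q_F$. The sectors $F+\mathcal N_F$ cover $\mathbb R^\ell$ and overlap only in null sets, and $D=d$ in the interior of the sector of $F$.

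On that sector, $\boldsymbol b=\boldsymbol Q_F\boldsymbol u$ is constant, $\boldsymbol P_F\boldsymbol u=\boldsymbol P_F\boldsymbol\varepsilon$, $\boldsymbol r=\boldsymbol Q_F\boldsymbol\varepsilon-\boldsymbol b$, and $M=\boldsymbol b^\top\boldsymbol r$. Thus $\nabla S=2\boldsymbol r$ and $\nabla M=\boldsymbol b$. The density $\varphi$ of $\boldsymbol y$ satisfies $\nabla\varphi=-\varphi\boldsymbol\varepsilon$. Writing $g$ for $g(S)$, we obtain

$$\begin{aligned}
\operatorname{div}(g\varphi\,\boldsymbol r)&=\varphi\{(\ell-d-S-M)g+2Sg'\},\\
\operatorname{div}(g\varphi\,\boldsymbol P_F\boldsymbol u)&=\varphi\,(d-\|\boldsymbol P_F\boldsymbol u\|^2)\,g,\\
\operatorname{div}(g\varphi\,\boldsymbol b)&=-\varphi\{M(g-2g')+\|\boldsymbol b\|^2g\},\\
\operatorname{div}\{g\varphi\,(S\boldsymbol b-M\boldsymbol r)\}&=-\varphi\{(\ell-d-1)M+S\|\boldsymbol b\|^2-M^2\}\,g.
\end{aligned}$$

The second formula also holds with $Sg$ in place of $g$. All of these fields have Gaussian decay, so the divergence theorem applies on each sector.

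The facets of $\mathcal N_F$ are the cones $\mathcal N_H$, where $H$ is a face of $\Omega$ having $F$ as a facet. Hence every facet of a sector is a wall of the form $F+\mathcal N_H$ for such a pair, and this wall is shared by the sectors of $F$ and $H$. Its normal is the unit vector $\boldsymbol e$ that is parallel to $H$, is orthogonal to $F$, and points from $F$ into $H$. The two sectors lie on opposite sides of the wall, since $\boldsymbol e^\top\boldsymbol r\le0$ for $\boldsymbol r\in\mathcal N_F$. On the wall,

$$\boldsymbol e^\top\boldsymbol r=\boldsymbol e^\top\boldsymbol P_F\boldsymbol u=\boldsymbol e^\top\boldsymbol Q_H\boldsymbol u=0,\qquad \boldsymbol e^\top\boldsymbol Q_F\boldsymbol u=\boldsymbol e^\top\boldsymbol P_H\boldsymbol u. \tag{2.4}$$

In particular, $g\varphi\,\boldsymbol r$ has no flux through any wall. This proves (2.1).

Next take the field that equals $g\varphi\,\boldsymbol Q_F\boldsymbol u$ on the sectors of faces $F$ of dimension $d$, equals $g\varphi\,\boldsymbol P_H\boldsymbol u$ on the sectors of faces $H$ of dimension $d+1$, and vanishes elsewhere. By (2.4), its normal component is the same on both sides of every wall. The boundary terms therefore cancel, and

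$$\mathrm E[I_d\{M(g-2g')+\|\boldsymbol b\|^2g\}]=\mathrm E[I_{d+1}(d+1-\|\boldsymbol P_H\boldsymbol u\|^2)g].$$

Since $g\ge0$, this gives (2.2). The same argument, with the two fields replaced by $g\varphi(S\boldsymbol b-M\boldsymbol r)$ and $Sg\varphi\,\boldsymbol P_H\boldsymbol u$, gives

$$\mathrm E[I_d\{(\ell-d-1)M+S\|\boldsymbol b\|^2-M^2\}g]=\mathrm E[I_{d+1}(d+1-\|\boldsymbol P_H\boldsymbol u\|^2)Sg].$$

As $M^2\le S\|\boldsymbol b\|^2$, (2.3) follows. □

Taking $g=1$ in the identity behind (2.2), and summing over $d$, recovers the case of Stein's identity that underlies (1.2). The identity behind (2.3) is a Gaussian relative of Minkowski's integral formulas for convex bodies; see Schneider (2014).

The next lemma, proved in the Appendix, removes the restriction to polyhedra at the price of a randomization. Theorems 1, 2 and 4 use the faces only through Lemma 1, so they extend in the same way.

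**Lemma 2.** *Lemma 1 holds for every non-empty closed convex $\Omega$, with $D$ defined as follows. Given $\boldsymbol y$, it is a sum of independent Bernoulli variables whose means are the eigenvalues of the Jacobian matrix of $\hat{\boldsymbol\theta}$ at $\boldsymbol y$.*

To apply Lemma 1, choose an affine space $\mathcal L$ of dimension $\ell$ with $\Omega\subset\mathcal L\subset\mathcal V^\perp$, and project $\boldsymbol y$ first onto $\mathcal L$. Then

$$SSR=S+S^\perp, \tag{2.5}$$

where $(S,M,D)$ is as in Lemma 1, and $S^\perp$ is an independent, possibly non-central, chi-square variable with $N-\ell$ degrees of freedom. A first consequence is a sharpening of (1.2).

**Corollary 1.** *Under* (A1) *and* (A2), *if $m\ge2$ then*

$$\frac{\mathrm E(SSR)}{\sigma^2}\ge n-v-\mathrm E\left[D\left(2-\frac{D-1}{m-1}\right)\right].$$

*Proof:* Take $\ell=m$ and $g=1$, and let $s_d=\mathrm E(I_dS)$, so that $s_m=0$. For $0\le d\le m-1$, (2.1) and (2.3) give

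$$(m-d-1)s_d+(d+1)s_{d+1}\ge(m-d)(m-d-1)\mathrm P(D=d).$$

Summing over $d$ yields $(m-1)\mathrm E(S)\ge\mathrm E[(m-D)(m-D-1)]$. The result follows from (2.5) and $\mathrm E(S^\perp)\ge N-m$. □

The multiplier of $D$ falls from two to one as $D$ rises from $1$ to $m$. Splines with few knots often use most of their edges, so this agrees with the remark in Meyer (2018) that small values of $c$ seem to suit splines.

## 3. Distribution of the Residual Sum of Squares

Let $D^*=\min(D,\bar m/2)$, so that $n-edf=N-2D^*$. The bound (1.3) cannot be obtained by conditioning on $D$. For example, if $N=1$, $\Omega$ is a half-line, and the mean is far inside it, then $SSR$ given $D=0$ is concentrated near zero. We condition instead on the events $\{D^*\ge d\}$, after restoring the degrees of freedom charged beyond level $d$.

Let $\xi_1,\xi_2,\ldots$ be independent $\chi^2_2$ variables, independent of $\boldsymbol y$ and $D$. On the event $\{D^*\ge d\}$, define

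$$R_d=\frac{SSR}{\sigma^2}+\sum_{j=d+1}^{D^*}\xi_j .$$

**Theorem 1.** *Assume* (A1) *and* (A2), *and let $d$ be an integer with $0\le 2d<N$. The measure $B\mapsto\mathrm P(D^*\ge d,\ R_d\in B)$ has a density $w_d\,\gamma_{N-2d}$, where $w_d$ is non-decreasing. In particular, $R_0$ is larger than $\chi^2_N$ in the likelihood ratio order.*

We use the following criterion, whose proof is in the Appendix.

**Lemma 3.** *Let $\nu>0$, and let $\pi$ be a finite measure on $[0,\infty)$ with a finite first moment.*

*(a) If $\int\mathcal A_\nu g\,d\pi\le0$ for all $g\in\mathcal G$, then $\pi$ has a density $w\gamma_\nu$ with $w$ non-decreasing.*

*(b) If $\int\mathcal A_\nu g\,d\pi\ge0$ for all $g\in\mathcal G$, then the restriction of $\pi$ to $(0,\infty)$ has a density $w\gamma_\nu$ with $w$ non-increasing.*

*Proof of Theorem 1:* For $e\ge0$, put $K_eg(x)=\mathrm E\,g(x+\chi^2_e)$, with $K_0g=g$. The operator $K_e$ maps $\mathcal G$ into itself, and

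$$K_e\mathcal A_{\nu+e}\,g=\mathcal A_\nu K_eg,\qquad K_{e+2}g-2(K_{e+2}g)'=K_eg. \tag{3.1}$$

The first identity holds because $\mathcal A_e$, applied to $g(x+\cdot)$, has mean zero under $\chi^2_e$. The second follows from $K_{e+2}=K_2K_e$ and $K_2g(x)=\frac12\int_x^\infty g(s)\exp\{-(s-x)/2\}\,ds$. By Lemma 3(a), it is enough to show that

$$\Lambda=\mathrm E[1\{D^*\ge d\}\,\mathcal A_{N-2d}\,g(R_d)]\le0\qquad\text{for all }g\in\mathcal G.$$

Suppose first that $\bar m=\infty$. Take $\ell=N$, so that $SSR=S$. For $j\ge d$, let $g_j=K_{2(j-d)}g$ and $c_j=j\,\mathrm E[I_jg_j(S)]$. By (3.1) and (2.1),

$$\Lambda=\sum_{j\ge d}\mathrm E[I_j\,\mathcal A_{N-2j}\,g_j(S)]=\sum_{j\ge d}\{\mathrm E[I_jMg_j(S)]-c_j\}.$$

Since $g_j=g_{j+1}-2g_{j+1}'$, applying (2.2) to $g_{j+1}$ gives

$$\mathrm E[I_jMg_j(S)]\le c_{j+1}. \tag{3.2}$$

The resulting sum telescopes, and $c_j=0$ for $j>m$. Thus $\Lambda\le-c_d\le0$.

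Now suppose that $\bar m=2h$ is finite. We may assume $d\le h$, for otherwise the measure is zero. Take $\ell=2h$ in (2.5). The distribution of $S^\perp$ is a mixture of central $\chi^2_k$ distributions with $k\ge N-2h\ge2$. For each such $k$ we have $\mathcal A_{N-2d}\,g\le\mathcal A_{2h+k-2d}\,g$, because $g\ge0$. Fix $k$, and now let

$$g_j=K_{k+2(j-d)}\,g\quad\text{for } j\ge d-1,\qquad c_j=j\,\mathrm E[I_jg_j(S)]\quad\text{for }j\ge d.$$

By (3.1), the contribution of this mixture component to $\Lambda$ is at most its weight times

$$\Lambda_k=\sum_{j=d}^{h-1}\mathrm E[I_j\,\mathcal A_{2h-2j}\,g_j(S)]+\mathrm E[1\{D\ge h\}\,\mathcal A_0g_h(S)].$$

By the second identity in (3.1), $\mathcal A_0g_h(x)=-xg_{h-1}(x)$. The last term is therefore at most $-c^*$, where $c^*=\mathrm E[I_hSg_{h-1}(S)]\ge0$. This settles the case $d=h$.

If $d<h$, then by (2.1) the $j$th summand is again $\mathrm E[I_jMg_j(S)]-c_j$. For $j\le h-2$ we bound it by (3.2). For $j=h-1$ we use (2.3), in which both constants equal $h$ because $\ell=2h$. This gives $\mathrm E[I_{h-1}Mg_{h-1}(S)]\le c^*$. Hence $\Lambda_k\le(c^*-c_d)-c^*\le0$. □

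## 4. Inference for the Variance

Define $\hat\sigma^2=SSR/(n-edf)$. If $n-edf\le0$, then $\hat\sigma^2$ and the upper confidence limit are taken to be infinite, and the tests below do not reject. This cannot happen when $\bar m$ is finite.

The next lemma removes the auxiliary variables $\xi_j$ from Theorem 1. In it, $A_\nu\sim\chi^2_\nu$ and $\xi\sim\chi^2_2$ are independent, and $\nu$ ranges over the positive numbers among $N,N-2,N-4,\ldots$.

**Lemma 4.** *Assume* (A1) *and* (A2). *Let $\psi_\nu$ be measurable functions on $[0,\infty)$ of at most linear growth, with $\psi_N$ non-increasing. Suppose that, for $\nu<N$ and every bounded non-decreasing $w\ge0$,*

$$\mathrm E[w(A_\nu)\{\psi_\nu(A_\nu)-\psi_{\nu+2}(A_\nu+\xi)\}]\le0. \tag{4.1}$$

*If the $\psi_\nu$ are non-negative, or if $\bar m$ is finite, then*

$$\mathrm E\left[1\{edf<n\}\,\psi_{n-edf}(SSR/\sigma^2)\right]\le\mathrm E\,\psi_N(A_N).$$

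*Proof:* Let $d_1$ be the largest integer with $2d_1<N$, and let $D'=\min(D^*,d_1)$. On $\{D^*\ge d\}$ we have $R_{d-1}=R_d+\xi_d$, so

$$\psi_{N-2D'}(R_{D'})=\psi_N(R_0)+\sum_{d=1}^{d_1}1\{D^*\ge d\}\{\psi_{N-2d}(R_d)-\psi_{N-2d+2}(R_d+\xi_d)\}.$$

By Theorem 1, $R_0$ is stochastically larger than $A_N$. The first term therefore has mean at most $\mathrm E\,\psi_N(A_N)$.

The variable $\xi_d$ is independent of $(D^*,R_d)$. By Theorem 1 again, the mean of the $d$th summand is the left side of (4.1) with $\nu=N-2d$ and $w=w_d$. It is non-positive, as we see by truncating $w_d$ and using dominated convergence.

Finally, on $\{edf<n\}$ we have $D'=D^*$ and $R_{D'}=SSR$. If $\bar m$ is finite, this event is certain. If the $\psi_\nu$ are non-negative, its complement can be discarded. □

**Theorem 2.** *Assume* (A1) *and* (A2), *let $edf$ be as in* (1.3), *and let $\alpha\in(0,1)$.*

*(a) $\mathrm P\{SSR<\sigma^2\chi^2_{n-edf}(\alpha)\}\le\alpha$.*

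*(b) If $\bar m$ is finite, then $\mathrm E(\hat\sigma^2)\ge\sigma^2$.*

*(c) If $\boldsymbol\mu\in\mathcal C$, then the interval*

$$\left[\frac{SSR}{\chi^2_{n-v-D}(1-\alpha/2)},\ \frac{SSR}{\chi^2_{n-edf}(\alpha/2)}\right] \tag{4.2}$$

*contains $\sigma^2$ with probability at least $1-\alpha$. Its left end is read as zero if $D=n-v$.*

*Proof:* For (a), take $\psi_\nu(x)=1\{x<x_\nu\}$, where $x_\nu=\chi^2_\nu(\alpha)$. The difference in braces in (4.1) has mean zero. It is non-negative when $A_\nu<x_\nu$ and non-positive otherwise. Its product with $w(A_\nu)-w(x_\nu)$ is therefore non-positive, which proves (4.1). Lemma 4 gives (a).

For (b), take $\psi_\nu(x)=-x/\nu$. Given $A_\nu$, the difference in braces has mean $2(\nu-A_\nu)/\{\nu(\nu+2)\}$. This is decreasing in $A_\nu$ and has mean zero, so (4.1) holds and Lemma 4 applies.

For (c), the right end is covered by (a). The left end is the known bound described in the Introduction, and it can be read from (2.1) with $\ell=N$. If $\boldsymbol\mu\in\mathcal C$, then $M\ge0$ by the characterization of a projection. By Lemma 3(b), for each $d<N$ the law of $SSR$ given $D=d$ is stochastically smaller than $\chi^2_{N-d}$. □

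Suppose that $N\to\infty$ and $D=o_p(N^{1/2})$. The two quantiles in (4.2) are then $N\pm z(2N)^{1/2}+o_p(N^{1/2})$, where $z$ is the $1-\alpha/2$ normal quantile. The ratio of the end points is $1+2z(2/N)^{1/2}+o_p(N^{-1/2})$, just as it would be if $f$ were known, however large $m$ is. The condition on $D$ holds in unsmoothed monotone regression with bounded $f$ and no covariates, where $\mathrm E(D)=O(n^{1/3})$ by Meyer and Woodroofe (2000). With distinct design points, the unconstrained fit in that model has no residual degrees of freedom at all.

We turn to the question of whether a smaller charge would suffice. The following theorem is proved in the Appendix.

**Theorem 3.** *Fix $c\in[1,2)$ and $\alpha\in(0,1)$. For each $m$, let $n=2m+d_0+1$, and take any design points and knots for which $[\boldsymbol Z|\boldsymbol W_0]$ has full column rank. There are $p=m$ covariates, with $[\boldsymbol Z|\boldsymbol W_0|\boldsymbol W]$ of full column rank, and a mean $\boldsymbol\mu\in\mathcal C$, such that under* (A1)

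$$\mathrm P\left\{SSR<\sigma^2\chi^2_{n-v-cD}(\alpha)\right\}\to1\qquad\text{as }m\to\infty.$$

Thus, with any factor below two, the coverage of the upper limit can tend to zero in a correctly specified spline model.

The cap cannot be lowered below $m$ for a spline cone. As $\boldsymbol\mu$ moves far into the relative interior of $\mathcal C$, we have $\mathrm P(D=m)\to1$, and $SSR/\sigma^2$ converges in law to $\chi^2_{N-m}$.

The rounding of the cap cannot be dropped in general. For $m=1$, a cap of one would give $edf=v+D$. Let $N\ge2$ and $\boldsymbol\mu\in\mathcal C\setminus\mathcal V$. Given $D=1$, $SSR/\sigma^2$ is exactly $\chi^2_{N-1}$. Given $D=0$, it is $\chi^2_{N-1}$ plus the squared overshoot of an independent standard normal variable over a positive level, and so it is strictly stochastically smaller than $\chi^2_N$. The probability in Theorem 2(a) would then exceed $\alpha$ for every $\alpha$.

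## 5. Inference for the Linear Term

The pair $(SSR,D)$ is independent of the projection of $\boldsymbol y$ onto $\mathcal V$. Because the degrees of freedom are random and depend on the residuals, Theorem 2(a) does not by itself validate an F test. Lemma 4 does. Write $F_{q,\nu}(1-\alpha)$ for the $1-\alpha$ quantile of the F distribution.

**Theorem 4.** *Assume* (A1) *and* (A2), *and let $\mathcal U\subset\mathcal V$ be a fixed linear space of dimension $q\ge1$. For every $\alpha\in(0,1)$,*

$$\mathrm P\left\{\|\boldsymbol P_{\mathcal U}(\boldsymbol y-\boldsymbol\mu)\|^2>q\,\hat\sigma^2F_{q,n-edf}(1-\alpha)\right\}\le\alpha.$$

*Proof:* Let $X\sim\chi^2_q$ be independent of $A_\nu$ and $\xi$. Put $\kappa_\nu=qF_{q,\nu}(1-\alpha)/\nu$ and $\psi_\nu(x)=\mathrm P(X>\kappa_\nu x)$. By independence, the probability in the theorem is the left side of the conclusion of Lemma 4. The right side is $\alpha$, so it remains to verify (4.1).

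Let $T=X+A_\nu+\xi$, $U=A_\nu/T$, and $V=X/T$. Then $T$ is independent of $(U,V)$. The left side of (4.1) is $\mathrm E[w(TU)\,\zeta]$, where

$$\zeta=1\{V>\kappa_\nu U\}-1\{V>v_0\},\qquad v_0=\frac{\kappa_{\nu+2}}{1+\kappa_{\nu+2}}.$$

Both events have probability $\alpha$, so $\mathrm E(\zeta)=0$. With $u_0=v_0/\kappa_\nu$, we have $\zeta\ge0$ when $U\le u_0$, and $\zeta\le0$ otherwise. Hence

$$\mathrm E[w(TU)\,\zeta]\le\mathrm E[w(Tu_0)\,\zeta]=\mathrm E[w(Tu_0)]\,\mathrm E(\zeta)=0.\qquad\square$$

The F statistic of Meyer (2018) for $H_0:\boldsymbol\beta=\boldsymbol\beta^*$ is

$$\frac{(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)^\top\boldsymbol W^\top(\boldsymbol I-\boldsymbol P_J)\boldsymbol W(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)}{p\,\hat\sigma^2}, \tag{5.1}$$

where $\boldsymbol P_J$ projects onto the span of $\boldsymbol W_0$ and the columns of $\boldsymbol Z$ used in the fit. Call the design *balanced* if the covariate vectors have the same average $\bar{\boldsymbol x}$ at each distinct value of $t$. This is so, for example, when every treatment is applied equally often at every dose.

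**Corollary 2.** *In model* (1.1) *with a balanced design, let $edf$ be as in* (1.3). *The test that rejects when* (5.1) *exceeds $F_{p,n-edf}(1-\alpha)$ has level at most $\alpha$, for every function $f$. The same is true of the two-sided t test for any one coefficient.*

*Proof:* The columns of $\tilde{\boldsymbol W}=\boldsymbol W-\boldsymbol 1\bar{\boldsymbol x}^\top$ lie in $\mathcal V$ and are orthogonal to every function of $t$. Hence $(\boldsymbol I-\boldsymbol P_J)\boldsymbol W=\tilde{\boldsymbol W}$ for every $J$, and

$$\hat{\boldsymbol\beta}-\boldsymbol\beta=(\tilde{\boldsymbol W}^\top\tilde{\boldsymbol W})^{-1}\tilde{\boldsymbol W}^\top(\boldsymbol y-\boldsymbol\mu).$$

Apply Theorem 4 with $\mathcal U$ the column space of $\tilde{\boldsymbol W}$. For the t test, let $\mathcal U$ be the span of the relevant column of $\tilde{\boldsymbol W}(\tilde{\boldsymbol W}^\top\tilde{\boldsymbol W})^{-1}$. □

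In an unbalanced design, $\hat{\boldsymbol\beta}$ need not be normal, and our results do not cover (5.1). A modified test is available. Let $\tilde{\boldsymbol W}$ be the residual of $\boldsymbol W$ after projection onto the span of $[\boldsymbol Z|\boldsymbol W_0]$, and let $\mathcal U$ be its column space. Compute $\hat\sigma^2$ and $edf$ by projecting $\boldsymbol y-\boldsymbol W\boldsymbol\beta^*$ onto the cone formed with $\tilde{\boldsymbol W}$ in place of $\boldsymbol W$. Reject if

$$\|\boldsymbol P_{\mathcal U}(\boldsymbol y-\boldsymbol W\boldsymbol\beta^*)\|^2>p\,\hat\sigma^2F_{p,n-edf}(1-\alpha).$$

If $f$ is a spline with the chosen knots, the projected vector on the left has mean zero under $H_0$, so Theorem 4 gives level at most $\alpha$. For balanced designs this is the test of Corollary 2.

## 6. Discussion

The rule $edf=v+\min(2D,\bar m)$ needs nothing beyond the output of the cone projection, and involves no simulation. The covariates are charged one degree of freedom each, as in a linear model. Only the edges are charged double.

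Theorem 2(a) makes no assumption about the mean. It therefore remains valid when the spline space approximates $f$ poorly, or when the shape assumption is wrong. Assumption (A2) also covers isotonic regression on any partial order, additive shape-constrained models, non-negative least squares, and least squares under a fixed $\ell_1$ bound. Through Lemma 2, the results extend to non-polyhedral cones such as that of the monotone cubic splines.

Normality is used throughout, and the knots and the shape must be chosen without reference to $\boldsymbol y$. Without the cap, the upper limit is infinite when $2D\ge n-v$. The examples in Theorem 3 use as many covariates as edges, so a smaller factor may be valid for particular cones. For unsmoothed monotone regression without covariates, the findings of Meyer and Woodroofe (2000) make $3/2$ the natural candidate. We have not determined whether it is valid in finite samples.

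## Appendix

### A. Proofs

*Proof of Lemma 2:* Translate so that $\boldsymbol\mu=\boldsymbol 0$, and write $\Pi$ for the projection onto $\Omega$. This map is 1-Lipschitz and is the gradient of a convex function. Its Jacobian $\boldsymbol H$ therefore exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. For a polyhedron, $\boldsymbol H=\boldsymbol P_F$ on the sector of $F$, so the two definitions of $D$ agree.

For $z>0$,

$$\mathrm E(z^D\mid\boldsymbol y)=\det(z\boldsymbol H+\boldsymbol I-\boldsymbol H).$$

This is the Jacobian determinant of the Lipschitz map $\boldsymbol y\mapsto\boldsymbol x=z\boldsymbol u+\boldsymbol r$, the map that underlies Steiner's formula. The map is a bijection of $\mathbb R^\ell$, with inverse given by $\boldsymbol u=\Pi(\boldsymbol x/z)$, $\boldsymbol r=\boldsymbol x-z\boldsymbol u$, and $\boldsymbol y=\boldsymbol u+\boldsymbol r$. For continuous $\Psi$ of polynomial growth, a change of variables gives

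$$\mathrm E[z^D\Psi(\boldsymbol u,\boldsymbol r)]=\int\Psi(\boldsymbol u,\boldsymbol r)\,\varphi(\boldsymbol u+\boldsymbol r)\,d\boldsymbol x. \tag{A.1}$$

Choose polyhedra $\Omega_k$ that decrease to $\Omega$. Their projections converge pointwise to $\Pi$, are 1-Lipschitz, and are uniformly bounded at the origin. For fixed $z$, there is thus a constant $C$, not depending on $k$, such that

$$\|\boldsymbol u\|+\|\boldsymbol r\|\le C(1+\|\boldsymbol x\|),\qquad \|\boldsymbol x\|\le C(1+\|\boldsymbol u+\boldsymbol r\|).$$

By dominated convergence, (A.1) for $\Omega_k$ converges to (A.1) for $\Omega$. These are polynomials in $z$ of degree at most $\ell$, so their coefficients $\mathrm E[I_d\Psi(\boldsymbol u,\boldsymbol r)]$ converge as well. Every expectation in (2.1)–(2.3) has this form. □

*Proof of Lemma 3:* Let $\phi\ge0$ be smooth with compact support in $(0,\infty)$. Then $g=\phi/(2x\gamma_\nu)$ is in $\mathcal G$, and $\mathcal A_\nu g=\phi'/\gamma_\nu$. In case (a), it follows that the measure $\gamma_\nu^{-1}d\pi$ on $(0,\infty)$ has a non-negative distributional derivative. It is therefore given by a non-decreasing function $w$. Case (b) is the same with the sign reversed.

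It remains to exclude an atom at zero in case (a). Take $g\in\mathcal G$ with compact support and $g(0)=1$, and let $g_\epsilon(x)=g(x/\epsilon)$. As $\epsilon\to0$, $\mathcal A_\nu g_\epsilon$ converges boundedly to $\nu1\{x=0\}$. Hence $\nu\,\pi(\{0\})\le0$. □

*Proof of Theorem 3:* We first choose the covariates so that the edges of $\Omega$ have Gram matrix proportional to $\boldsymbol\Gamma=\boldsymbol I+\boldsymbol 1\boldsymbol 1^\top$.

Let $\boldsymbol\Delta_0$ be the residual of $\boldsymbol Z$ after projection onto the span of $\boldsymbol W_0$, and let $\boldsymbol\Gamma_0=\boldsymbol\Delta_0^\top\boldsymbol\Delta_0$. For small $\eta>0$, there is a symmetric positive definite $\boldsymbol B$ with $\boldsymbol B^{-2}=(\eta\boldsymbol\Gamma)^{-1}-\boldsymbol\Gamma_0^{-1}$. Let $\boldsymbol O$ have $m$ orthonormal columns that are orthogonal to $\boldsymbol Z$ and $\boldsymbol W_0$, and put $\boldsymbol W=\boldsymbol\Delta_0+\boldsymbol O\boldsymbol B$. Then $[\boldsymbol Z|\boldsymbol W_0|\boldsymbol W]$ has full column rank, and

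$$\boldsymbol\Delta^\top\boldsymbol\Delta=\boldsymbol\Gamma_0-\boldsymbol\Gamma_0(\boldsymbol\Gamma_0+\boldsymbol B^2)^{-1}\boldsymbol\Gamma_0=(\boldsymbol\Gamma_0^{-1}+\boldsymbol B^{-2})^{-1}=\eta\boldsymbol\Gamma.$$

Since $N=m+1$, there is an orthonormal basis $\boldsymbol e_0,\ldots,\boldsymbol e_m$ of $\mathcal V^\perp$ in which the $j$th edge is $\eta^{1/2}(\boldsymbol e_0+\boldsymbol e_j)$.

Choose $\tau>0$ with $2/\tau^2<2-c$. For a standard normal $\varepsilon$, let $\lambda=\mathrm P(\varepsilon>\tau)$ and $\rho=\mathrm E(\varepsilon-\tau)_+$. Take $\boldsymbol\mu=\rho\,\eta^{-1/2}\boldsymbol Z\boldsymbol 1$, which is in $\mathcal C$. In the basis above,

$$SSR=\min_{\boldsymbol a\ge\boldsymbol 0}\left\{\sum_{j=1}^m(\rho+\varepsilon_j-a_j)^2+\Big(m\rho+\varepsilon_0-\sum_{j=1}^ma_j\Big)^2\right\},$$

where $\varepsilon_0,\ldots,\varepsilon_m$ are independent standard normal variables. The Karush-Kuhn-Tucker conditions give $\hat a_j=(\varepsilon_j-\hat\tau)_+$, where $\hat\tau$ solves

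$$\frac1m\sum_{j=1}^m(\varepsilon_j-\hat\tau)_+=\rho+\frac{\varepsilon_0+\rho+\hat\tau}{m}.$$

The left side is non-increasing in $\hat\tau$ and the right side is increasing. Applying the law of large numbers at points on either side of $\tau$ shows that $\hat\tau\xrightarrow{p}\tau$. It follows that $D/m\xrightarrow{p}\lambda$, and that

$$\frac{SSR}{m}=\frac{(\rho+\hat\tau)^2}{m}+\frac1m\sum_{j=1}^m\{\rho+\min(\varepsilon_j,\hat\tau)\}^2\xrightarrow{p}\mathrm{var}\{\min(\varepsilon,\tau)\},$$

because $\mathrm E\min(\varepsilon,\tau)=-\rho$.

Now $\min(\varepsilon,\tau)=\varepsilon-(\varepsilon-\tau)_+$ and $\mathrm E[\varepsilon(\varepsilon-\tau)_+]=\lambda$. Also $\mathrm P(\varepsilon>\tau+s)\le\lambda\exp(-\tau s)$ for $s\ge0$, so $\mathrm E(\varepsilon-\tau)_+^2\le2\lambda/\tau^2$. Therefore

$$\mathrm{var}\{\min(\varepsilon,\tau)\}\le1-2\lambda+\frac{2\lambda}{\tau^2}<1-c\lambda.$$

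On the other hand, $\chi^2_{N-cD}(\alpha)/m\xrightarrow{p}1-c\lambda$, which is positive because $\lambda<1/2$. The theorem follows. □

## References

Al Mohamad, D., van Zwet, E. W., Cator, E. A. and Goeman, J. J. (2020). Adaptive critical value for constrained likelihood ratio testing. *Biometrika* **107**, 677–688.

Bellec, P. C. (2021). Adaptive confidence sets in shape restricted regression. *Bernoulli* **27**, 66–92.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* **49**, 1864–1903.

Chen, X., Lin, Q. and Sen, B. (2020). On degrees of freedom of projection estimators with applications to multivariate nonparametric regression. *Journal of the American Statistical Association* **115**, 173–186.

Cox, G. and Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Review of Economic Studies* **90**, 201–228.

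Diaconis, P. and Zabell, S. (1991). Closed form summation for classical distributions: variations on a theme of de Moivre. *Statistical Science* **6**, 284–302.

Goldstein, L., Nourdin, I. and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Annals of Applied Probability* **27**, 1–47.

Han, Q., Sen, B. and Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. *Annals of Statistics* **50**, 376–406.

Meyer, M. C. (2018). Constrained partial linear regression splines. *Statistica Sinica* **28**, 277–292.

Meyer, M. C. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics* **28**, 1083–1104.

Raubertas, R. F., Lee, C.-I. C. and Nordheim, E. V. (1986). Hypothesis tests for normal means constrained by linear inequalities. *Communications in Statistics – Theory and Methods* **15**, 2809–2833.

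Schneider, R. (2014). *Convex Bodies: The Brunn-Minkowski Theory* (2nd ed.). Cambridge University Press, Cambridge.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* **9**, 1135–1151.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Annals of Statistics* **40**, 1198–1232.
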